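# Optimal heights in step regression models and flat exponential sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a regression model with independent errors and k steps, convolution estimators of the response density reduce the variance by a factor of at best 1/k, and do not reduce the bias. We ask whether the whole risk can be reduced by this factor. For error densities in a Sobolev ball of order s, the asymptotic minimax integrated risk is at least 1/k times Pinsker's bound. We show that suitable heights attain this lower bound asymptotically, as k grows, if and only if s > 1/2. The example is a sequence of exponential sums with coefficients 0 and 1 that is flat in $L_q$ for every q < 4. This range of q is optimal.

## 1 Introduction

Let $Y=r(X)+\varepsilon$, with $\varepsilon$ independent of $X$, and let $r$ be a step function whose $k$ different heights $b_j$ occur with probabilities $p_j$. If $\varepsilon$ has density $f$, then $Y$ has density
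$$h(y)=\sum_{j=1}^k p_jf(y-b_j).$$
Müller, Schick and Wefelmeyer (2015) plug a residual-based kernel estimator into this formula. Compared with a kernel estimator based on the responses, this keeps the bias and replaces $p_j$ by $p_j^2$ in the variance. For equal probabilities the variance is divided by $k$. For smooth, strictly monotone $r$ even the rate improves; see Schick and Wefelmeyer (2013).

How much can any estimator gain from $k$ steps? We use mean integrated squared error over a Sobolev ball of order $s$, and let the sample size tend to infinity with $k$ fixed. A variance reduction by $1/k$ then reduces the risk only by $k^{-2s/(2s+1)}$, because of the bias. In Lemma 1 we adapt the argument of Pinsker (1980), carried over to densities on the line by Golubev (1992). It identifies the optimal factor as the squared $L_q$-norm of the characteristic function of $r(X)$, with $q=2+1/s$. This factor is at least $1/k$. With equal probabilities it is close to $1/k$ only if an exponential sum with $k$ unit coefficients has nearly constant modulus, in a norm *stronger* than that of $L_2$.

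Such sums have mainly been studied in weaker norms. Bourgain (1993) asked whether the $L_1$-norm of a sum of $k$ different characters of the circle, divided by $k^{1/2}$, stays away from one. Aistleitner (2013) reaches $0.886$. A flat example for exponents below 2 is claimed by el Abdalaoui (2015), who also notes that flatness is impossible for $q\ge4$. Sanders (2026) treats Bourgain's question as open and reaches $0.953$. For torsion groups see Guenais (1999). Uniformly flat polynomials are constructed by Kahane (1980) for unimodular coefficients and by OpenAI (2026) for coefficients $\pm1$.

For coefficients 0 and 1 and $q>2$ there is an additional obstacle, the peak at the origin. If the frequencies lie in $[0,N]$, it contributes at least a constant times $k^q/N$ to the $q$-th moment. The set of frequencies must therefore be polynomially sparse. We know of no earlier flat example for any $q>2$.

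In Theorem 1 we construct sums that are flat for all $q<4$, and hence in particular for $q=1$. In Theorem 2 we deduce that the best factor for the risk is asymptotically $1/k$ if $s>1/2$, and that it jumps to $\sqrt2/k$ at $s=1/2$. Remark 1 shows that convolution estimators with a fixed kernel then lose a power of $k$.

## 2 Results

We observe $n$ independent copies of $(X,Y)$. The covariate has a positive and bounded density $g$. The function $r$ has $k-1$ jumps and pairwise different heights. For $s,B>0$, let $\mathcal F$ consist of the positive densities $f$ with mean zero and finite variance whose Fourier transform $\psi$ satisfies
$$|f|_s^2=\frac1{2\pi}\int|t|^{2s}|\psi(t)|^2\,dt\le B.$$
For fixed $r$ and $g$ put
$$R_n=\inf_{\hat h}\sup_{f\in\mathcal F}E\int(\hat h-h)^2,$$
where the estimators may use $r$ and $g$. For an almost periodic function, let $\|\cdot\|_q^q$ be the limit of the mean of $|\cdot|^q$ over $[-T,T]$ as $T\to\infty$. Set
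$$\varphi(t)=\sum_{j=1}^kp_je^{itb_j},\qquad \kappa=\|\varphi\|_{2+1/s}^2,\qquad \gamma=\big((2s+1)B\big)^{\frac1{2s+1}}\Big(\frac s{\pi(s+1)}\Big)^{\frac{2s}{2s+1}}.$$

**Lemma 1.** *We have $n^{2s/(2s+1)}R_n\to\kappa\gamma$. The limit is attained by an estimator that uses only the data, $k$ and $s$.*

The number $\gamma$ is Pinsker's constant, which corresponds to $k=1$. Thus $\kappa$ is the gain due to the steps, and
$$\kappa\ge\|\varphi\|_2^2=\sum p_j^2\ge1/k.$$
Our main result shows when this bound is sharp. Write $e(x)=e^{2\pi ix}$.

**Theorem 1.** *There are sets $A_k$ of $k$ integers such that, for every $0<q<4$,*
$$\int_0^1\bigg|\,k^{-1/2}\Big|\sum_{a\in A_k}e(ax)\Big|-1\bigg|^q\,dx\to0\qquad\text{as }k\to\infty.$$

If $s>1/2$, equally likely heights in $A_k$ therefore give $k\kappa\to1$. On the other hand, the trivial solutions of $b_i+b_j=b_{i'}+b_{j'}$ yield
$$\|\varphi\|_4^4\ge2\Big(\sum p_j^2\Big)^2-\sum p_j^4=E\Big|\sum p_je(z_j)\Big|^4,$$
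with $z_j$ independent and uniform on $[0,1]$. Equality holds for rationally independent heights. The right side is convex and symmetric in the $p_j$, so its minimum is $(2-1/k)/k^2$. Hence Theorem 1 fails for $q=4$, and we arrive at the following.

**Theorem 2.** *Let $\kappa_k$ be the infimum of $\kappa$ over all models with $k$ steps.*

*(a) If $s>1/2$, then $k\kappa_k\ge1$ and $k\kappa_k\to1$. The limit is attained with equal probabilities and heights that do not depend on $s$.*

*(b) If $s\le1/2$, then $k\kappa_k\ge(2-1/k)^{1/2}$, with equality for $s=1/2$.*

Theorem 1 rests on three lemmas, in which $2<q<4$ is fixed. Let $\mathbb T=\mathbb R/\mathbb Z$ and $\mathbb Z_N=\mathbb Z/N\mathbb Z$. Products of these groups carry the uniform distribution, so their coordinates are independent random variables. An *idempotent* is a finite sum of different characters.

Gauss sums give flat idempotents on finite groups. Periodic repetition moves them to a torus, but concentrates them near a finite subgroup. We add many such pieces, whose total power is nearly constant by the law of large numbers. To keep the pieces from interfering, we give them weights with nearly disjoint supports. Lemma 4 provides these weights as sums of squares. Lemma 3 turns a sum of squares into a single square. It uses Lemma 2, which imitates real coefficients up to a linear phase.

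**Lemma 2.** *Let $w_t$ be nonzero real numbers, indexed by finitely many integers $t$, and let $\eta>0$. For every sufficiently small $c>0$ there are an $N$, idempotents $S_t$ on $\mathbb Z_N^4$, and functions $\zeta,\vartheta$ of modulus one, such that $\|cS_t-w_t\zeta\vartheta^t\|_q<\eta$ for all $t$.*

**Lemma 3.** *Let $\Gamma=\sum_ac_a|P_a|^2$ be a finite sum with $c_a>0$ and idempotents $P_a(u)$ on $\mathbb T^d$, and let $\eta>0$. For every sufficiently small $c>0$ there is an idempotent $P(u,\xi,l)$ on some group $\mathbb T^d\times\mathbb T^{d'}\times\mathbb Z_N^4$ with*
$$\big\|c|P|-\Gamma^{1/2}\big\|_q<\eta.$$
*Each nonzero Fourier coefficient of $P$ with respect to $(\xi,l)$ is some $P_a$ times a character of $u$.*

For a torus variable $u=(y,y')$, call an idempotent *thin* if no two of its frequencies have the same $y'$-component. Let $\mathcal C$ denote the finite sums $\sum c_a|P_a|^2$ with $c_a>0$ and thin $P_a$.

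**Lemma 4.** *Let $\pi_1(y),\dots,\pi_M(y)$ be nonzero, nonnegative, even trigonometric polynomials on a torus, and let $\eta>0$. On a larger torus, with variable $u=(y,y')$, there are trigonometric polynomials $H_m\ge0$ and $\Gamma_m\in\mathcal C$ such that $E(H_m\mid y)=1$ and*
$$\Big\|\sum_m\pi_mH_m-\sum_m\pi_m\Big\|_2<\eta,\qquad E\sqrt{H_mH_{m'}}<\eta\quad(m\ne m'),\qquad\|\Gamma_m-H_m\|_{q/2}<\eta.$$

**Remark 1.** Consider the convolution estimator with the true $r$ and $p_j$, a bounded kernel $K$ with compact support, and bandwidth $b=n^{-1/(2s+1)}$. Its integrated variance is asymptotically $\sum p_j^2\int K^2/(nb)$. Its maximal integrated squared bias is asymptotically the same as for $k=1$, namely
$$Bb^{2s}\sup_x|1-\hat K(x)|^2|x|^{-2s},$$
with $\hat K$ the Fourier transform of $K$. Indeed, for each $x\neq0$, almost periodicity gives $t_n$ with $bt_n\to x$ and $|\varphi(t_n)|\to1$. In the lower bound construction for Lemma 1, use a single perturbation with frequency $t_n$ and squared seminorm close to $B$, and take $L$ large.

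The estimator thus behaves like a kernel estimator of $f$ from $n/\sum p_j^2$ observations. By Lemma 1 for $k=1$, its factor is at least $k^{-2s/(2s+1)}$. For the models in Theorem 2(a), its maximal risk is therefore asymptotically at least $(1-o(1))k^{1/(2s+1)}$ times the minimax risk.

**Remark 2.** Let $p_j=1/k$ and $q=2+1/s$. For equidistant heights, $\kappa$ has order $k^{-2s/(2s+1)}$. For rationally independent heights, the central limit theorem gives $k\kappa\to(E|Z|^q)^{2/q}$ with $Z$ standard complex normal. This is about $1.105$ for $s=2$. Generic heights are thus optimal at $s=1/2$, but not for $s>1/2$ and large $k$. Since $\kappa$ is invariant under affine changes of the heights, ours can be placed in any interval. We obtain no useful rate in $k$.

## 3 Proofs

**Proof of Lemma 1.** Let $q=2+1/s$ and $c_s=2s/((s+1)(2s+1))$. Define $T$ by $c_s\|\varphi\|_q^qT^{2s+1}=2\pi nB$. We must show $R_n\sim(2s+1)BT^{-2s}$. For $a\ge0$,
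$$\int|x|^s(a-|x|^s)_+\,dx=c_sa^q,\qquad\int(a-|x|^s)_+^2\,dx=2sc_sa^q.\tag{3.1}$$
For continuous $\Phi$, the integral of $\Phi(x,|\varphi(Tx)|)$ over a bounded interval tends to the mean over $t$ of the integral of $\Phi(x,|\varphi(t)|)$. This also holds for Riemann sums over $Tx\in(2\pi/L)\mathbb Z$ if $L$ is outside the rational span of the heights. Both facts follow by approximating $\Phi$ with polynomials in $x$ and $|\varphi|^2$. In this proof, $\|\cdot\|$ is the norm of $L_2(\mathbb R)$.

*Upper bound.* Let $\psi_n$ be the empirical characteristic function of the errors. Let $h^*$ have Fourier transform
$$\varphi(t)\big(1-|t/T|^s/|\varphi(t)|\big)_+\psi_n(t).$$
Its integrated squared bias is at most $BT^{-2s}$. Its integrated variance is at most
$$\frac1{2\pi n}\int(|\varphi(t)|-|t/T|^s)_+^2\,dt\sim2sBT^{-2s}.$$

To remove the unknown quantities, set aside $n'=\lfloor n/\log n\rfloor$ observations. From the others, compute $h^*$ for all jump points, heights and probability vectors with coordinates in $n^{-3}\mathbb Z\cap[-n,n]$, and all integer cutoffs up to $T_n=n^{1/(2s+1)}\log n$. This gives $n^{O(1)}$ candidates.

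The candidate $\tilde h$ nearest to the true values assigns every $X_i$ to the correct step with probability $1-O(n^{-2})$. The map $z\mapsto z(1-a/|z|)_+$ is a contraction, and all the Fourier transforms are bounded by one. Hence $\tilde h$ has mean squared distance $o(1/n)$ from the version of $h^*$ with the same sample and cutoff.

Let $\hat h$ be the candidate $v$ that minimizes $\|v\|^2-(2/n')\sum v(Y_i)$ on the observations set aside; compare Rigollet and Tsybakov (2007). Then
$$\|\hat h-h\|^2\le\|\tilde h-h\|^2+2W\|\hat h-\tilde h\|,$$
where $W$ is the largest absolute centered sample mean of a normalized difference of candidates. It follows that $\|\hat h-h\|\le\|\tilde h-h\|+2W$. The normalized differences are bounded by $T_n^{1/2}$. Their variances are at most $T_n^{1/2}\|h\|$, and $\|h\|$ is bounded over $\mathcal F$. Bernstein's inequality gives
$$EW^2=O\big(T_n^{1/2}\log n/n'+T_n(\log n/n')^2\big)=o(T^{-2s}).$$
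So $\hat h$ attains the bound.

*Lower bound.* Fix a small $\delta>0$. Take a positive, symmetric Schwartz density $f_0$ equal to $(1-\delta)/L$ on $\Delta=[-L/2,L/2]$. Take a smooth $0\le\rho\le1$ supported in the interior of $\Delta$, with $\int\rho\ge(1-\delta)L$. We choose both as dilates of fixed functions. Fix $L$ outside the rational span of the heights, and so large that $|f_0|_s<\delta B^{1/2}/4$ and all $\rho(\cdot-b_j)$ are supported in $\Delta$.

Let $u_\nu$ run through the functions $(2/L)^{1/2}\cos(t_\nu x)$ and $(2/L)^{1/2}\sin(t_\nu x)$ with $t_\nu\in(2\pi/L)\mathbb Z\cap[\delta T,T]$. Put
$$v_\nu(x)=\rho(x)\big(u_\nu(x)-\alpha_\nu-\beta_\nu x\big),$$
with constants such that $\int v_\nu=\int xv_\nu=0$. These constants decrease faster than any power of $T$. Set
$$f_\theta=f_0+\sum\theta_\nu v_\nu,\qquad\theta_\nu=\sigma_\nu Z_\nu,\qquad\sigma_\nu^2=\frac1{nL}\big(|\varphi(t_\nu)|(T/t_\nu)^s-1\big)_+.$$
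The $Z_\nu$ are independent, with a smooth, symmetric, compactly supported density that has variance $1-\delta$ and Fisher information at most $1+2\delta$.

We have $|v_\nu|_s^2\le(1+o(1))t_\nu^{2s}$ uniformly in $\nu$. The Gram matrix of the $v_\nu$ for $|\cdot|_s$ has operator norm $O(T^{2s})$, by Leibniz's rule for integer $s$ and by interpolation otherwise. By (3.1), the variable $|f_\theta-f_0|_s^2$ has mean at most $(1-\delta+o(1))B$. Its variance is $O(n^{-2}T^{4s+1})=o(1)$. Hoeffding's inequality on a grid gives $\sup|f_\theta-f_0|=O_p((T\log T/n)^{1/2})=o_p(1)$.

Changing a single coordinate changes both norms by $o(1)$. So the following holds with probability tending to one, uniformly in $\nu$: given the other coordinates, $f_\theta\in\mathcal F$ and $f_\theta\ge(1-2\delta)/L$ on $\Delta$ for all possible $\theta_\nu$. The Fisher information of the sample for $\theta_\nu$ is then at most $(1+O(\delta))nL$.

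Let $h_\theta$ be the response density, and put $\tau_\nu=\int(f_\theta-f_0)u_\nu$. Since $h_\theta-h_0$ is supported in $\Delta$, Bessel's inequality shows that each $\hat h$ yields estimators $\hat\tau_\nu$ with
$$\|\hat h-h_\theta\|^2\ge\sum|\varphi(t_\nu)|^2(\hat\tau_\nu-\tau_\nu)^2.$$
The function $\tau_\nu$ is affine in $\theta_\nu$ with slope at least $1-\delta-o(1)$. By the van Trees inequality (Gill and Levit, 1995), its Bayes risk is at least the squared slope divided by the sum of the sample and prior informations. We apply this conditionally on the other coordinates, on the event above. For large $n$ we get
$$R_n\ge(1-O(\delta))\sum_{\sigma_\nu>0}\frac{|\varphi(t_\nu)|^2}{nL+\sigma_\nu^{-2}}=\frac{1-O(\delta)}{nL}\sum_\nu|\varphi(t_\nu)|\big(|\varphi(t_\nu)|-(t_\nu/T)^s\big)_+.$$
By (3.1), this is $(1-O(\delta))(2s+1)BT^{-2s}$. Let $\delta\to0$. ∎

**Proof of Lemma 2.** We use one exponential sum for the signs and another for the absolute values. Let $p$ be an odd prime, $\chi$ the Legendre symbol, and $a\not\equiv0$ modulo $p$. The first idempotent is
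$$S_{p,a}(l)=\sum_{x\in\mathbb Z_p}e\big(a(l_1x+l_2x^2)/p\big).$$
For $l_2\ne0$, Gauss's formula gives $S_{p,a}=p^{1/2}\chi(a)\zeta_p\vartheta_p^a$. Here $\zeta_p$ has modulus one and does not depend on $a$, and $\vartheta_p(l)=e(-l_1^2(4l_2)^{-1}/p)$, with the inverse taken modulo $p$. For $l_2=0$ put $\zeta_p=\vartheta_p=1$. There the sum vanishes unless $l_1=0$, when it is $p$. Thus
$$\big\|p^{-1/2}S_{p,a}-\chi(a)\zeta_p\vartheta_p^a\big\|_q^q=O(p^{-1}+p^{q/2-2})\to0.\tag{3.2}$$

The second idempotent is
$$S'_{p,a}(l)=\sum_{x,y\in\mathbb Z_p}e\big(a(l_1x+l_2y+l_3x^2+l_4xy)/p\big).$$
For $l_4\ne0$, summation over $y$ leaves only $x_0=-l_2l_4^{-1}$. Hence $S'_{p,a}=p\,\omega_p^a$ with $\omega_p(l)=e((l_1x_0+l_3x_0^2)/p)$. For $l_4=0$ put $\omega_p=1$. There the sum vanishes unless $l_2=0$, and then has modulus at most $p^{3/2}$ unless $l=0$. Thus
$$\big\|p^{-1}S'_{p,a}-\omega_p^a\big\|_q^q=O(p^{-1}+p^{q/2-2}+p^{q-4})\to0.\tag{3.3}$$
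We *define* $S'_{p,0}=1$. This idempotent equals $\omega_p^0$, without the factor $p$.

For each index $j$ choose a prime $p(j)\sim\Lambda/|w_j|$ as $\Lambda\to\infty$, all of them different. This is possible by the prime number theorem. Put $c_0=\Lambda/\prod_jp(j)$. Give each factor below its own variable in $\mathbb Z_{p(j)}^4$. By (3.3) and independence,
$$\Big\|c_0\prod_jS'_{p(j),t-j}-|w_t|\prod_j\omega_{p(j)}^{t-j}\Big\|_q\to0.$$
Fix $\Lambda$ so that these norms are less than $\eta/2$.

As $c\to0$, choose a further prime $p\sim(c_0/c)^2$. For large $p$ there is a $t_0$ with $\chi(t_0+t)=\operatorname{sgn}w_t$ for all $t$. To see this, expand $\sum_x\prod_t(1+\chi(x+t)\operatorname{sgn}w_t)$ and use Weil's bound $|\sum_x\chi(F(x))|\le p^{1/2}\deg F$ for squarefree nonconstant $F$ (Lidl and Niederreiter, 1997, Theorem 5.41). The sum is $p+O(p^{1/2})$, and the zeros of the $\chi(x+t)$ contribute $O(1)$.

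Now take
$$S_t=S_{p,t_0+t}\prod_jS'_{p(j),t-j},\qquad\vartheta=\vartheta_p\prod_j\omega_{p(j)},\qquad\zeta=\zeta_p\vartheta_p^{t_0}\prod_j\omega_{p(j)}^{-j}.$$
The product group is $\mathbb Z_N^4$ with $N=p\prod_jp(j)$, and (3.2) gives the required bound. ∎

**Proof of Lemma 3.** Write $\omega=(u,\xi)$. Call a trigonometric polynomial *admissible* if it has the form
$$Q(\omega)=\sum_tw_t\,e(t\cdot\xi+\alpha_t\cdot u)P_{a(t)}(u),\tag{3.4}$$
with real $w_t$ and different integer vectors $t$. The dimension of $\xi$ will grow during the proof. Note that $Q(-\omega)=\overline{Q(\omega)}$.

*Step 1: producing a phase.* Any real odd trigonometric polynomial can be written as $\Phi(\omega)=3\sum_j\beta_j^3\sin(2\pi\alpha_j\cdot\omega)$ with real $\beta_j$. With new variables $\theta_j,\theta_j'\in\mathbb T$, put
$$V=\sum_j\beta_j\big(\sin2\pi\theta_j+\sin2\pi\theta_j'+\sin2\pi(\theta_j+\theta_j'+\alpha_j\cdot\omega)\big).$$
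Given $\omega$, the three sines are symmetric and pairwise independent, and their product has mean $-\frac14\sin(2\pi\alpha_j\cdot\omega)$. So $V$ has conditional mean zero, constant conditional variance $\sigma^2=\frac32\sum\beta_j^2$, and conditional third moment $-\Phi/2$.

Let $V_1,\dots,V_I$ be copies of $V$ with the same $\omega$ and separate new variables. With $\lambda=I^{-1/3}$, form products of the type used by Salem and Zygmund (1947),
$$U_\tau=(1+\tau^2\lambda^2\sigma^2)^{-I/2}\prod_{\nu=1}^I(1+i\tau\lambda V_\nu),\qquad\tau=1,2.$$
Each Fourier coefficient of $U_\tau$ with respect to the new variables is a real multiple of a single character of $\omega$.

We have $E|U_\tau|^2=1$ and $E|U_\tau|^4\le(1+O(\lambda^4))^I\to1$. Therefore $|U_\tau|\to1$ in $L_4$ as $I\to\infty$. The arguments $\Theta_\tau=\sum_\nu\arctan(\tau\lambda V_\nu)$ satisfy
$$\Theta_2-2\Theta_1=-\frac2I\sum_\nu V_\nu^3+O(I\lambda^5)=\Phi+o_p(1).$$
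Consequently
$$\|U_1-e^{i\Theta_1}\|_4\to0,\qquad\|U_2-e^{i(2\Theta_1+\Phi)}\|_4\to0.\tag{3.5}$$

*Step 2: adding one square.* Let $Q$ be admissible, and let $A=wP_a$ with $w>0$. With a further variable $z\in\mathbb T$, set
$$Q'=U_1Q+2^{-1/2}\big(e(z)U_2+e(-z)\big)A.$$
Each of the three terms is admissible, and they have different frequencies in $z$. So $Q'$ is admissible. By (3.5) it differs by $o(1)$ in $L_4$ from
$$e^{i\Theta_1}\big(Q+\sqrt2\,e^{i\Phi/2}A\cos\Psi\big),\qquad\Psi=2\pi z+\Theta_1+\Phi/2.$$
Modulo $2\pi$, the variable $\Psi$ is uniform and independent of $\omega$. The squared modulus of the displayed function differs from $|Q|^2+|A|^2(1+\cos2\Psi)$ by at most
$$\sqrt2\,\big|e^{i\Phi}A\bar Q+\bar AQ\big|.$$

There is a bounded measurable odd $\Phi$ for which this expression vanishes almost everywhere. Indeed, we can solve for $\Phi$ on one half of the torus and extend it oddly, since $\omega\mapsto-\omega$ conjugates $A$ and $Q$. By approximation, an odd trigonometric polynomial $\Phi$ makes the expression arbitrarily small in $L_2$.

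Finally, $|A|^2\cos2\Psi$ is orthogonal to all functions of $\omega$ and has squared norm $\|A\|_4^4/2$. For any bounded $G(u)$ we can therefore choose $\Phi$, and then $I$, such that
$$\big\||Q'|^2-G-|A|^2\big\|_2^2\le\big\||Q|^2-G\big\|_2^2+\|A\|_4^4.$$

Start with $Q=G=0$, and use each $P_a$ exactly $J$ times with $w^2=c_a/J$. We obtain an admissible $Q$ with
$$\big\||Q|-\Gamma^{1/2}\big\|_4^4\le\big\||Q|^2-\Gamma\big\|_2^2\le\frac1J\sum_ac_a^2\|P_a\|_4^4.$$
Fix $J$ so that the right side is less than $(\eta/2)^4$.

*Step 3: removing the weights.* Write this $Q$ as in (3.4), with $w_t\neq0$. Choose an integer vector $v$ for which the numbers $t\cdot v$ are different. Apply Lemma 2 to the $w_t$, indexed by these numbers, and set
$$P(u,\xi,l)=\sum_tS_{t\cdot v}(l)\,e(t\cdot\xi+\alpha_t\cdot u)P_{a(t)}(u).$$
This is an idempotent with the stated coefficients. Write $\vartheta(l)=e(\theta(l))$. If the tolerance in Lemma 2 is small enough, $cP$ is within $\eta/2$ in $L_q$ of $\zeta(l)Q(u,\xi+\theta(l)v)$. The shift of $\xi$ preserves the distribution and does not affect $\Gamma(u)$. ∎

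From now on, $\|\cdot\|_{q|u}$ denotes the conditional $L_q$-norm given $u$.

**Proof of Lemma 4.** *Step 1: a basic factor.* Let $F_p$ be the Fejér kernel on $\mathbb T^2$, with coefficients $(1-|j_1|/p)_+(1-|j_2|/p)_+$. For a function $\Phi$ on $\mathbb Z_p^2$ put
$$\mathcal K\Phi(x)=p^{-2}\sum_lF_p(x-l/p)\Phi(l).$$
In each coordinate, $\mathcal K$ maps $e(jl/p)$, for $0\le j<p$, to
$$(1-j/p)\,e(jx)+(j/p)\,e((j-p)x).\tag{3.6}$$
The operator is positive and preserves constants and means. So it is a contraction in $L_{q/2}$ and $L_\infty$. By (3.6), $\|\mathcal K\Phi\|_2^2\ge\|\Phi\|_2^2/4$.

With $v\in\mathbb T$ and $\vartheta_p$ from (3.2), define
$$Z(x,v)=\sigma^{-1}\operatorname{Re}\big(e(v)\mathcal K\vartheta_p(x)\big),\qquad\sigma^2=\tfrac12\|\mathcal K\vartheta_p\|_2^2\ge\tfrac18.$$
Then $EZ=0$, $EZ^2=1$ and $|Z|\le3$. Since $\vartheta_p(-l)=\overline{\vartheta_p(l)}$, the polynomial $Z$ is even.

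Let $\beta(u)=\sum_\alpha\beta_\alpha\cos(2\pi\alpha\cdot u)$ be a real polynomial with $\sum|\beta_\alpha|\le1/3$. We claim that there is a function $W_\beta$ with
$$\sup_u\|W_\beta-(1+\beta Z)\|_{q/2\,|\,u}\to0\qquad\text{as }p\to\infty,\tag{3.7}$$
which is a nonnegative combination of $1$ and of functions
$$\big|S(x)+e(v+\alpha\cdot u)\tilde S(x)\big|^2,\qquad S,\tilde S\text{ idempotents on }\mathbb T^2.\tag{3.8}$$

The function $1+\beta Z$ is a convex combination of $1$ and of functions $1+\epsilon\sigma Z\cos(2\pi\alpha\cdot u)$ with $\epsilon=\pm1$. It suffices to approximate these. For large $p$, choose $a$ with $\chi(a)\chi(a+1)=\epsilon$. By (3.2),
$$\frac1{2p}\big|S_{p,a}+e(v\pm\alpha\cdot u)S_{p,a+1}\big|^2=1+\epsilon\operatorname{Re}\big(e(v\pm\alpha\cdot u)\vartheta_p\big)+o(1)$$
in $L_{q/2}(\mathbb Z_p^2)$, uniformly in $u$ and $v$. Average over the two signs and apply $\mathcal K$. The right side becomes the desired function, up to $o(1)$.

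On the left, represent the frequencies of both idempotents in the box $j+\{0,\dots,p-1\}^2$, which gives a square of the form (3.8). By (3.6), applying $\mathcal K$ is the same as averaging these squares over $j\in\{0,\dots,p-1\}^2$. This proves the claim.

*Step 2: iteration.* We imitate the posterior probabilities of $M$ hypotheses under repeated weak observations, which concentrate on one hypothesis while keeping their sum. Fix $0<\delta\le1/M$. Start with $u=y$ and $H_m=\Gamma_m=1$, and carry out the following step $J=\lceil\delta^{-3}\rceil$ times.

Write $G_m=\pi_mH_m$ and $\Sigma=\sum G_m$. Choose an even trigonometric polynomial $\mu(u)$ with values in $[1,M]$ such that
$$\Big\|\sum_m(m-\mu)G_m\Big\|_2\le\delta\|\Sigma\|_2.$$
A Fejér mean of $\sum mG_m/\Sigma$ will do. Put $\beta_m=\delta(m-\mu)$. Take $I$ so large that Step 1 applies to each $I^{-1/2}\beta_m$. With copies $Z_\nu$ of $Z$ in new variables, the same for all $m$, set
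$$\Pi_m=\prod_{\nu=1}^I(1+I^{-1/2}\beta_mZ_\nu).$$
Let $\tilde\Pi_m$ be the product of the corresponding approximations (3.7). Replace $H_m$ by $H_m\Pi_m$ and $\Gamma_m$ by $\Gamma_m\tilde\Pi_m$, and append the new variables to $y'$.

The $H_m$ remain even and nonnegative, and $E(H_m\mid y)=1$ because $E(\Pi_m\mid u)=1$. A thin idempotent in $u$, multiplied by $S(x)+e(v+\alpha\cdot u)\tilde S(x)$, is again a thin idempotent. So $\Gamma_m$ remains in $\mathcal C$. It remains to check the three inequalities.

First, since $|\beta_m|\le M\delta\le1$,
$$E(\Pi_m\Pi_{m'}\mid u)=(1+\beta_m\beta_{m'}/I)^I\le1+\beta_m\beta_{m'}+M^4\delta^4.\tag{3.9}$$
The successive sums $\Sigma$ form a martingale. By (3.9) and the choice of $\mu$, each increment has second moment at most $2M^4\delta^4E\Sigma^2$. After $J$ steps,
$$\Big\|\Sigma-\sum\pi_m\Big\|_2^2\le\big((1+2M^4\delta^4)^J-1\big)\Big\|\sum\pi_m\Big\|_2^2,$$
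which tends to zero with $\delta$.

Second, for $|a|,|a'|\le1$ we have
$$\sqrt{(1+a)(1+a')}\le1+\frac{a+a'}2-\frac{(a-a')^2}{16}.$$
For $m\neq m'$ we have $|\beta_m-\beta_{m'}|\ge\delta$, and so $E(\sqrt{\Pi_m\Pi_{m'}}\mid u)\le e^{-\delta^2/16}$. After $J$ steps, $E\sqrt{H_mH_{m'}}\le e^{-J\delta^2/16}$, which also tends to zero with $\delta$. Neither bound depends on the primes. Fix $\delta$ so that the first two inequalities of the lemma hold.

Third, (3.9) gives $\|\Pi_m\|_{q/2\,|\,u}\le2$. By (3.7) and conditional independence of the $I$ factors,
$$\|\Gamma_m\tilde\Pi_m-H_m\Pi_m\|_{q/2}\le2\|\Gamma_m-H_m\|_{q/2}+o(1)\qquad\text{as }p\to\infty.$$
In each step, choose $p$ after $I$, and so large that the last term is less than $2^{-J}\eta$. The final error is then less than $\eta$. ∎

**Proof of Theorem 1.** Fix $2<q<4$ and $0<\delta<1$. Constants $C$ depend only on $q$. Identify $\mathbb T^4$ with $[-1/2,1/2)^4$, and put
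$$D(x)=\sum_{\alpha\in\{0,\dots,L-1\}^4}e(\alpha\cdot x),\qquad F=|D|^2/L^4.$$
Choose $L$ with $\int F(x)|x|^2dx<\delta$. For $y=(y_1,\dots,y_M)\in\mathbb T^{4M}$ put $\pi_m=F(y_m)/M$. Since $F$ has mean one, we can choose $M$ with $\|\sum\pi_m-1\|_2<\delta$.

Apply Lemma 4, and then Lemma 3 to each $\Gamma_m$, with the same $\eta<1$ and the same sufficiently small $c$. We obtain idempotents $P_m(u,\xi_m,l_m)$, with $l_m\in\mathbb Z_{N_m}^4$, such that
$$\big\|c|P_m|-H_m^{1/2}\big\|_q\le\eta+\eta^{1/2}.\tag{3.10}$$
Put $G_m=\pi_mH_m$, $\Sigma=\sum G_m$ and $c'=cL^{-2}M^{-1/2}$. Below, $o(1)$ refers to $\eta\to0$ with $L$ and $M$ fixed. We shall twice use Hölder's inequality in the form
$$\|G\|_{q/2}\le\|G\|_1^{4/q-1}\|G\|_2^{2-4/q}.\tag{3.11}$$

*Step 1: an idempotent on a torus.* In $P_m$, replace each character $e(j\cdot l_m/N_m)$, with $j\in\{0,\dots,N_m-1\}^4$, by $e(j\cdot x_m)$, where $x_m\in\mathbb T^4$. Call the result $\tilde P_m(u,\xi_m,x_m)$. Now tie the variables together by
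$$x_m=(l_m+y_m)/N_m.$$
If $x_m$ is uniform, then $l_m$ and $y_m$ are independent and uniform, and $y_m=N_mx_m$ in $\mathbb T^4$. With new variables $z_m\in\mathbb T$, define
$$P=\sum_me(z_m)D(y_m)\tilde P_m(u,\xi_m,x_m),\qquad P^*=\sum_me(z_m)D(y_m)P_m(u,\xi_m,l_m).$$

By thinness and the last statement of Lemma 3, $D(y_m)P_m$ is an idempotent in $(u,\xi_m,l_m)$. Passing to the $m$-th term of $P$ sends the frequency $(\alpha,j)$ of $(y_m,l_m)$ to the frequency $N_m\alpha+j$ of $x_m$. It multiplies the frequencies of the other $y_{m'}$ by $N_{m'}$. This map is injective, and the $z_m$ separate the terms. So $P$ is an idempotent on a torus.

*Step 2: $P^*$ is nearly flat.* By (3.10), replacing the moduli of the terms of $c'P^*$ by $G_m^{1/2}$ causes an error $o(1)$ in $L_q$. The squared modulus of the resulting sum differs from $\Sigma$ by at most $\sum_{m\ne m'}\sqrt{G_mG_{m'}}$. Each term here is $o(1)$ in $L_1$ and bounded by $\Sigma$, and $\|\Sigma\|_2\le3$. By (3.11), it is $o(1)$ in $L_{q/2}$. Since $\|\Sigma-1\|_2<\delta+\eta$, we get
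$$\big\|c'|P^*|-1\big\|_q\le\delta^{1/2}+o(1).\tag{3.12}$$

*Step 3: $P$ is close to $P^*$.* Let $V$ have frequencies in $\{0,\dots,N-1\}^4$. The Marcinkiewicz–Zygmund inequalities say that its $L_q$-norms on $\mathbb T^4$ and on the grid of points $l/N$ agree up to a factor $C$. Bernstein's inequality bounds the norm of each partial derivative by $2\pi N\|V\|_q$. Both follow coordinatewise from Zygmund (1959), Chapter X, Sections 3 and 7. For fixed $y\in[-1/2,1/2)^4$ they give
$$\big\|V((l+y)/N)-V(l/N)\big\|_q\le C|y|\,\|V(l/N)\|_q,$$
with norms taken over $l$.

Apply this to $\tilde P_m$ for fixed $u$ and $\xi_m$. Khintchine's inequality in the $z_m$, followed by Minkowski's inequality, yields
$$\|c'(P-P^*)\|_{q|u}^2\le C\sum_m\pi_m|y_m|^2\,\|cP_m\|_{q|u}^2.$$
Taking $L_{q/2}$-norms in $u$ and using (3.10), we find
$$\|c'(P-P^*)\|_q^2\le C\Big\|\sum_mG_m|y_m|^2\Big\|_{q/2}+o(1).$$
The last sum is at most $\Sigma$. Its mean is less than $\delta$, because $E(H_m\mid y)=1$. By (3.11), the right side is at most $C\delta^{4/q-1}+o(1)$.

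Choose first $\delta$ and then $\eta$ small. With (3.12), we have shown the following. For each $\epsilon>0$ and *every* sufficiently small $c'$, there is an idempotent $P$ on a torus with $\|c'|P|-1\|_q\le\epsilon$.

*Step 4: exactly $k$ integer frequencies.* For large $k$, take $c'=(1+\epsilon)k^{-1/2}$. The number of terms of $P$ is $\|P\|_2^2$, so it lies between $(1-4\epsilon)k$ and $k$. Supply the missing terms as characters of separate new variables. Their sum has $L_4$-norm at most $3(\epsilon k)^{1/2}$. The enlarged $P$ has $k$ terms, and $\|k^{-1/2}|P|-1\|_q=O(\epsilon^{1/2})$.

Now substitute $(x,Rx,R^2x,\dots)$ for the variables, with $x\in\mathbb T$ and $R$ an integer. For large $R$ the frequencies stay different. As $R\to\infty$, the integral of any continuous function along this curve tends to its integral over the torus, since this is true for characters. So the same bound holds for a set of $k$ integers.

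Letting $\epsilon\downarrow0$ and $q\uparrow4$ slowly enough with $k$ gives the sets $A_k$. ∎
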